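# The Loading Problem with Weight Decay is Undecidable for Sigmoid Networks of Unbounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The training of neural networks is known to be unsolvable for higher order units combined with integer weights or feedback, and for periodic activation functions. We prove here that the ordinary multilayer perceptron is affected too. Take one hidden layer of tanh or logistic units, real weights, a finite rational training set, and mean squared error with weight decay. If the number of hidden units is not bounded, it is undecidable whether some network has cost strictly below a given rational number. This holds for every positive rational decay rate, a fixed (large) number of inputs and outputs, and a fixed list of training inputs, with repetitions allowed.

In particular, no algorithm can tell whether some tanh network has lower cost than the best linear network, and no computable function bounds the number of hidden units needed to achieve this.

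## 1 Introduction

One hidden layer of sigmoid units can approximate any continuous function on a compact set, provided we may use as many units as we like [10]. A common way to exploit this freedom is to take a wide layer and to charge for the squared weights, which is called *weight decay* [13]. The approximation theorem does not say how well given data can be fitted on these terms, or how many units this takes.

Much is known for a *prescribed* architecture. The "loading problem" is NP complete for threshold units [12, 4] and ∃ℝ-complete for ReLU units [3]. Wiklicky [16] showed that it is unsolvable for higher order units, if the weights are integers or the network is recurrent. It is also unsolvable for sine units [8]. For feed forward networks of standard sigmoids no such result is expected, since their loading problem is decidable if Schanuel's conjecture holds [14, 15]. For ReLU networks with weight decay even unbounded width is harmless. On $N$ examples, $N(N+1)$ units per layer attain the optimum [11], so Tarski's decision method applies.

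We will show that for sigmoid networks with weight decay and several outputs, unbounded width makes the problem *unsolvable*, already with one hidden layer. No conjecture is needed. The question is whether the cost can be brought strictly below a given rational value.

Wiklicky obtains an integer from a real weight by counting the rounds of a feedback loop. We count copies of a hidden unit instead. A group of $n$ units whose input and output weights are all $1/\sqrt n$ pays the same decay for every $n$, but it computes

$$\sqrt n\,\tanh(x/\sqrt n)=x-\frac{x^3}{3n}+\cdots,$$

so $n$ is visible in the output.

The idea that such multiplicities turn real inequalities into diophantine problems is due to Hatami and Norine [9], who used it for graph densities. It was carried over to power sums in [1, 6]. In those works one may write down an arbitrary polynomial in the densities or power sums. Here we may choose only the data, and the error is a convex function of the output. The main work is to let one distinguished hidden unit supply the missing nonconvexity, and to prove that no other use of the hidden layer pays. For the latter we use a dual certificate of the kind familiar from convex neural networks [2].

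## 2 The Loading Problem With Weight Decay

Throughout, $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix.

**Definition 1** *A* network *with $D$ inputs and $D$ outputs has an output bias $\beta\in\mathbb R^D$ and finitely many hidden units $(a_j,w_j,b_j)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$. Their number is its* width. *It computes*

$$f(x)=\beta+\sum_j a_j\tanh(w_j\cdot x+b_j).$$

*In a* linear network *tanh is replaced by the identity.*

**Definition 2** *A* learning task *is a list of pairs $(x_i,y_i)\in\mathbb Q^D\times\mathbb Q^D$, $i=1,\dots,N$, possibly with repetitions. The* cost *of a network on this task is*

$$J=\frac1N\sum_i|f(x_i)-y_i|^2+\lambda\sum_j\big(|a_j|^2+|w_j|^2\big)+\mu\Big(|\beta|^2+\sum_jb_j^2\Big).$$

The rational numbers $\lambda>0$ and $\mu\ge0$ are fixed, so the biases may or may not be subject to decay. Our reduction also works if biases are forbidden.

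**Decision Problem 1** ***Loading With Weight Decay***
*INSTANCE: A learning task and a rational number $\Theta$.*
*QUESTION: Is there a network, of any width, with $J<\Theta$?*

By continuity it makes no difference whether the weights are real or rational. Hence the positive instances are recursively enumerable.

## 3 Hilbert's Tenth Problem

By the theorem of Davis, Putnam, Robinson and Matijasevich [5], every recursively enumerable set is the set of parameter values for which some fixed polynomial equation is solvable in natural numbers. Write each unknown as a sum of four squares, and introduce a new unknown for each intermediate product. This gives a constant $d\ge2$ for which the following problem is complete among the recursively enumerable problems.

**Decision Problem 2** ***Quadratic Diophantine Systems***
*INSTANCE: Finitely many polynomials $Q_i\in\mathbb Z[\xi_1,\dots,\xi_{d-1}]$ of degree at most two.*
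*QUESTION: Do they have a common zero in $\mathbb Z^{d-1}$?*

Given an instance, let $\Lambda$ be one plus the sum of the absolute values of all its coefficients, and put

$$P=\Lambda^{-2}\Big(\sum_iQ_i^2-\frac14\Big).$$

This polynomial has degree at most four and coefficients in $[-1,1]$.

We take $D=2d$ and write vectors as $w=(p,z)\in\mathbb R^d\times\mathbb R^d$, with $\bar z$ the mean of the entries of $z$. Let $e_1,\dots,e_D$ be the standard basis, and put

$$\mathbf 1=(1,\dots,1)\in\mathbb R^D,\qquad W=\{p=z\},\qquad W_0=\{p=z,\ \bar z=0\}.$$

The index $k$ runs from $1$ to $d$. *Invariant* means invariant under simultaneous permutations of the entries of $p$ and $z$.

A solution $\xi$ will be represented by a network with three kinds of units.

- One *register* unit has weights near the line $\mathbb R\mathbf 1$. Its weights propose real numbers $n_1,\dots,n_d$.
- The $k$-th *counter* consists of $n_k$ equal units near the line $\mathbb Re_k$. It can be built only if $n_k$ is an integer. We will have $\xi_k=n_k-n_d$.
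- Many very small units supply a linear map.

## 4 The Learning Task

We first construct tasks on which small hidden units pay a prescribed polynomial price $g(w)$, and large units are useless.

The odd part of $s\mapsto\tanh(s+b)$ is

$$T_B(s)=\frac{(1-B)\tanh s}{1-B\tanh^2s},\qquad B=\tanh^2b .$$

We allow all $B\in[0,1]$. The following combination of sigmoids is almost linear near zero and loses against the identity everywhere else.

**Lemma 1** *There are rationals $\ell_1,\dots,\ell_{15}$ with sum $1$ such that $\theta(s,B)=\sum_i\ell_i10^{-i}T_B(10^is)$ satisfies*

$$\theta(s,0)=s-\alpha s^{31}+O(s^{33})\ \text{ with }\alpha>0,\qquad |\theta(s,B)|<|s|\ \text{ for }s\ne0 .$$

*Proof.* Let $\ell_i=\prod_{j\ne i}100^j/(100^j-100^i)$ be the weights of Lagrange extrapolation from the nodes $100^i$ to $0$. Then $\ell_1>1$, and $|\ell_i|\le2\cdot99^{1-i}$ gives $\sum_{i\ge2}|\ell_i|<1$.

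For the function $y\mapsto1/(1+cy)$ the extrapolation error is $\prod_i100^ic/(1+100^ic)$. Apply this to the partial fraction series $\tanh s=\sum_{m\ge1}2s/(s^2+\omega_m^2)$, where $\omega_m=(m-\frac12)\pi$. We get

$$s-\theta(s,0)=\sum_m\frac{2s}{\omega_m^2}\prod_{i=1}^{15}\frac{100^is^2}{100^is^2+\omega_m^2}.$$

This gives the expansion, and $\theta(s,0)<s$ for $s>0$.

On $s>0$ the function

$$\frac{\tanh s-T_B(s)}s=B\,\frac{\tanh s}{s}\,\frac{1-\tanh^2s}{1-B\tanh^2s}$$

is nonnegative and nonincreasing. Since $\ell_1>\sum_{i\ge2}|\ell_i|$, it follows that $\theta(s,B)\le\theta(s,0)$. Finally, $0\le T_B(s)\le s$ gives $\theta(s,B)>-s$, and $\theta$ is odd in $s$. ∎

Next we choose a finite set $X\subset\mathbb Q^D$ of inputs, with rational weights $c_x>0$. It will contain the points $10^ie_l$ ($1\le i\le15$, $1\le l\le D$) and the grid $\{1,\dots,30\}^D$. Polynomials of degree at most $29$ are then determined by their values on $X$.

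For maps $X\to\mathbb R^D$ put $\langle F,F'\rangle=\sum_xc_xF(x)\cdot F'(x)$, with norm $\|\cdot\|$. We denote such maps by expressions in $x$; thus $x$ itself is the identity. The leading nonlinear term of the unit $w\tanh(w\cdot x)$ is

$$\chi(w)=-\tfrac13\,w\,(w\cdot x)^3 .$$

There are a unique symmetric matrix $S$ and unique numbers $m_k^\circ(w)$ such that

$$F^\circ(w)=\chi(w)+\sum_km^\circ_k(w)\chi(e_k)+Sx$$

is orthogonal to all $\chi(e_k)$ and to all symmetric linear maps. Put

$$t_k^\circ(w)=-\tfrac2{15}\langle F^\circ(w),e_k(e_k\cdot x)^5\rangle,\qquad \nu_k^\circ=m_k^\circ/(t_k^\circ)^2,\qquad H(w)=\langle F^\circ(\mathbf 1),\chi(w)\rangle .$$

Note that $F^\circ(e_k)=0$ and $H(\mathbf 1)=\|F^\circ(\mathbf 1)\|^2$.

**Lemma 2** *There is an invariant choice of $X$ and $c$, with $X\cap-X=\emptyset$, such that*

1. *$H>0$ on $W\setminus\{0\}$;*
2. *$0<m_k^\circ(\mathbf 1)<t_k^\circ(\mathbf 1)$;*
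3. *the map $\delta\mapsto\big((\nu_k^\circ-\nu_d^\circ)(\mathbf 1+\delta)\big)_{k<d}$ on $W_0$ has an invertible derivative at $0$.*

*Proof.* Define points $v_0,v_k,v_k'$ by

$$w\cdot v_0=\bar z,\qquad w\cdot v_k=p_k-2\bar z,\qquad w\cdot v_k'=2(p_k-z_k).$$

Give $v_0$ a large weight $M$ and the others weight $1$, and let $\langle\cdot,\cdot\rangle_0$ be the sum over these points alone. For a small rational $\sigma>0$, add the points $\sigma e_l$ with weight $\sigma^{-3}$, and the points required above with weight $\sigma$. The first nonzero coordinate of every point is positive, so $X\cap-X=\emptyset$.

Let $\sigma\to0$. For fixed polynomial maps $Y,Y'$ without terms of degree below three, $\langle Y,Y'\rangle\to\langle Y,Y'\rangle_0$. Moreover $\|Sx\|^2\ge|S|^2/\sigma$, while $\langle Sx,Y\rangle=O(|S|)$. So the projection of $Y$ onto the symmetric linear maps has norm $O(\sqrt\sigma)$. Hence the quartic forms $m_k^\circ,t_k^\circ,H$ converge to those computed with $\langle\cdot,\cdot\rangle_0$ and without $S$. The three conditions are open, so it suffices to check them in this limit.

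There the $\chi(e_k)$ are orthogonal, with squared norm $65/9$. For $w=(z,z)$ we have $9\langle\chi(w),\chi(e_k)\rangle_0=z_k(z_k-2\bar z)^3$. Therefore

$$m_k^\circ=\tfrac1{65}z_k(2\bar z-z_k)^3,\qquad t_k^\circ=-\tfrac2{15}\cdot\tfrac{65-257}{3}\,m_k^\circ=\tfrac{128}{15}\,m_k^\circ .$$

This proves 2. For $z_k=1+\delta_k$ and $\bar z=1$, the number $\nu_k^\circ$ is a constant times $(1+\delta_k)^{-1}(1-\delta_k)^{-3}=1+2\delta_k+\cdots$. This proves 3. Finally,

$$9H(w)=2dM\bar z^4-2d\bar z\sum_k(z_k-2\bar z)^3+\tfrac1{65}\sum_kz_k(z_k-2\bar z)^3 .$$

For $\bar z=0$ this is $\frac1{65}\sum z_k^4$. By compactness of the sphere, 1 holds for large $M$. ∎

We keep $X$ and $c$ fixed from now on. Let $g=g_4+g_6+\dots+g_{30}$ be a rational polynomial on $\mathbb R^D$, with $g_r$ homogeneous of degree $r$. Put

$$U=-\sum_r\frac{\nabla g_r}{2r},\qquad\text{so that}\qquad-2w\cdot U(w)=g(w).$$

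Let $\rho^0_x=\ell_i10^{-i}e_l$ at $x=10^ie_l$, and $\rho^0_x=0$ elsewhere. The odd Taylor coefficients of tanh are nonzero rationals, and $X$ contains the grid. So we can find $\rho^1_x\in\mathbb Q^D$, depending linearly on $g$, with

$$\sum_x\rho^1_x\tanh(w\cdot x)=U(w)+O(|w|^{31}).$$

Observe that $\sum\rho^0_xx^T=I$ and $\sum\rho^1_xx^T=0$. For a small rational $\eta>0$ put

$$\rho=\rho^0+\eta\rho^1,\qquad y(x)=x+\frac{\rho_x}{\eta c_x},\qquad\Theta=\lambda\big(2D+\eta\|y-x\|^2\big).$$

The learning task contains each of the pairs $(x,y(x))$ and $(-x,-y(x))$, $x\in X$, with relative frequency $\lambda\eta c_x/2$. The remaining examples are $(0,0)$. Its list of inputs does not depend on $g$.

For networks without biases we will compare the cost with

$$E=\|f-x\|^2+\sum_j\Big(\frac{|a_j-w_j|^2}\eta-2a_j\cdot U(w_j)\Big).$$

The polynomial $g$ will range over a fixed bounded set. Unless we say otherwise, all estimates are uniform in $g$, in $\eta$ and in the width, and $o(1)$ refers to $\eta\to0$.

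**Lemma 3** *For all sufficiently small $\eta$ the following hold.*

1. *$\Theta$ is the least cost of a linear network.*
2. *A network without biases and with all $|w_j|\le1$ satisfies $J=\Theta+\lambda\eta E+O\big(\sum_j|a_j||w_j|^{31}\big)$.*
3. *If some network has $J<\Theta$, then there is a network without biases, and no wider, with $E<0$, all $w_j\ne0$, $\max|w_j|=o(1)$ and $\sum|w_j|^2=O(1)$.*

*Proof.* The task is symmetric under change of sign. We therefore get a lower bound for $J$ by dropping the decay of the biases and replacing $f$ by its odd part $\sum a_jT_{B_j}(w_j\cdot x)$. In this proof $f$ denotes that odd part. Put $\Phi(w,B)=\sum_x\rho_xT_B(w\cdot x)$. Expanding $\|f-y\|^2$ and using $\sum\rho_x\cdot x=D$ gives

$$J\ge\Theta+\lambda\eta\tilde E,\qquad\tilde E=\|f-x\|^2+\frac1\eta\sum_j\big(|a_j|^2+|w_j|^2-2a_j\cdot\Phi(w_j,B_j)\big),$$

with equality if there are no biases.

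For a linear network $\Phi(w,B)$ is replaced by $w$. Then $\tilde E\ge0$, with equality for the $D$ units $a_l=w_l=e_l$. This proves 1.

If all $B_j=0$, then

$$\eta(\tilde E-E)=2\sum_ja_j\cdot\big(w_j+\eta U(w_j)-\Phi(w_j,0)\big).\tag{1}$$

By Lemma 1, $w+\eta U(w)-\Phi(w,0)$ equals $\alpha\sum_l(w\cdot e_l)^{31}e_l+O(|w|^{33}+\eta|w|^{31})$. This proves 2.

For 3, minimize $\tilde E$ at the given width, over $B_j\in[0,1]$ and all weights. The minimum exists because of the decay term, and it is negative. Let $\Phi^0(w,B)$ be the vector with entries $\theta(w\cdot e_l,B)$, and put $\Phi^0_j=\Phi^0(w_j,B_j)$. Then

$$\tilde E=\|f-x\|^2-2\sum_x\rho^1_x\cdot(f(x)-x)+\frac1\eta\sum_j\big(|a_j-\Phi_j^0|^2+|w_j|^2-|\Phi_j^0|^2\big).$$

The continuous function $|w|^2-|\Phi^0(w,B)|^2$ is positive for $w\neq0$ and tends to infinity with $w$. So $\tilde E<0$ forces $\|f-x\|=O(1)$, and then $\max|w_j|=o(1)$.

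Units with $B_j=1$ or $w_j=0$ contribute nothing to $f$, and we delete them. Put $\rho'_x=\rho_x-\eta c_x(f(x)-x)=\rho^0_x+O(\eta)$. Near $s=0$ we have $T_B(s)=(1-B)(s+O(s^3))$ and $\partial_BT_B(s)=-s+O(s^3)$. Stationarity in $a_j$ gives

$$a_j=\sum_x\rho'_xT_{B_j}(w_j\cdot x)=(1-B_j)\big(w_j+o(1)|w_j|\big).$$

Consequently

$$\eta\,\frac{\partial\tilde E}{\partial B_j}=-2a_j\cdot\sum_x\rho'_x\,\partial_BT_{B_j}(w_j\cdot x)=2(1-B_j)(1+o(1))|w_j|^2>0 .$$

Hence $B_j=0$ and $a_j=w_j+o(1)|w_j|$. Every term in (1) is now nonnegative, so $E\le\tilde E<0$. Finally, the bounded quantity $\sum_x\rho_x^0\cdot f(x)=\sum_ja_j\cdot\Phi_j^0$ equals $(1+o(1))\sum|w_j|^2$. ∎

## 5 Counting With Hidden Units

From now on networks have no biases. We rewrite $E$ with the help of a map $F:X\to\mathbb R^D$, to be thought of as a guess for $f-x$. Let $\tau(s)=\tanh s-s$ and

$$L_F=\sum_xc_xF(x)x^T,\qquad R_F=I-\eta L_F,\qquad U_F(w)=U(w)-\sum_xc_xF(x)\tau(w\cdot x).$$

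To an input weight $w$ we associate an output weight, a price, and a nonlinear output:

$$A_F(w)=R_Fw+\eta U_F(w),$$
$$G_F(w)=-2R_Fw\cdot U_F(w)-\eta|U_F(w)|^2,$$
$$\Psi_F(w)=A_F(w)\tanh(w\cdot x)-R_Fw\,(w\cdot x).$$

These expressions are analytic in all arguments, also at $\eta=0$. Both $G_F$ and $\Psi_F$ are even in $w$ and are $O(|w|^4)$. For small $F$ and $w$,

$$G_F(w)=g(w)-\eta|U(w)|^2+2\langle F,\chi(w)\rangle+O\big((\eta+|w|^2)\|F\||w|^4\big).\tag{2}$$

Suppose that

$$L_F+L_F^T=\eta L_F^TL_F.\tag{3}$$

Then $R_F$ is orthogonal, so $\eta G_F(w)=|w|^2-|A_F(w)|^2$. Also $2\langle F,x\rangle=2\operatorname{tr}L_F=\eta|L_F|^2$. Insert $\|f-x\|^2=\|f-x-F\|^2+2\langle F,f-x\rangle-\|F\|^2$ into $E$ and complete the square in each $a_j$. For *every* network we obtain

$$E=\|f-x-F\|^2+\frac1\eta\sum_j|a_j-A_F(w_j)|^2+\sum_jG_F(w_j)-\|F\|^2-\eta|L_F|^2.\tag{4}$$

We now fix the two lowest terms of $g$:

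$$g_4=|p-z|^2|z|^2+\sum_{k\ne k'}(p_k-z_k)^2(p_{k'}-z_{k'})^2,\qquad g_6=\Big(\sum_k(z_k-\bar z)^2\Big)^3 .$$

The zeros of $g_4$ are $W$ and the lines $\mathbb Re_k$. The common zeros of $g_4$ and $g_6$ are the lines $\mathbb R\mathbf 1$ and $\mathbb Re_k$. Let $U_3=-\nabla g_4/8$ be the cubic part of $U$. Since $g_4$ is a sum of squares of quadratic forms,

$$|U_3|^2=O(|w|^2g_4).\tag{5}$$

Near $\mathbb Re_k$ we use coordinates $w=\pm\sqrt t\,u$, with $u$ in the hyperplane $u\cdot e_k=1$, and put

$$\Gamma_F(t,u)=G_F(\sqrt t\,u)/t^2,\qquad\psi_F(t,u)=\Psi_F(\sqrt t\,u)/t^2 .$$

Both extend analytically across $t=0$, and $\psi_0(0,e_k)=\chi(e_k)$.

Assume $g_8(e_k)\ge\frac12$. Up to terms of third order at $(0,e_k)$, and with $u=(p,z)$,

$$\Gamma_0(t,u)=|z|^2+2\sum_{k'\ne k}(p_{k'}-z_{k'})^2+g_8(e_k)\,t^2.\tag{6}$$

Thus $\Gamma_0$ has a nondegenerate minimum there, with value zero.

Given the weight $w$ of the register, we look for a guess $F$ under which each counter has a position $(t_k,u_k)$ of price zero, and which the units together reproduce. The unknowns are $F$, a symmetric matrix $S$, and $m_k,t_k,u_k$. The equations are (3) and

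$$\Gamma_F(t_k,u_k)=0,\qquad\nabla_{t,u}\Gamma_F(t_k,u_k)=0,\tag{7}$$

$$x+F=R_F(I+S)x+\Psi_F(w)+\sum_km_k\psi_F(t_k,u_k).\tag{8}$$

The $k$-th term of the last sum is the nonlinear output of

$$n_k=m_k/t_k^2$$

units with input weight $\sqrt{t_k}\,u_k$. The part of (4) which belongs to the register is

$$V(w)=G_F(w)-\|F\|^2-\eta|L_F|^2,\qquad F=F(w).$$

**Lemma 4** *Let $0\le\eta\le1$ and $g_8(e_k)\ge\frac12$. For small $w$, the system (3), (7), (8) has a unique solution near the point $F=0$, $S=0$, $m_k=t_k=0$, $u_k=e_k$. It is analytic in $(w,\eta,g)$, even in $w$, and within $O(|w|^4)$ of this point. For rational $\eta$ and $g$, its Taylor coefficients in $w$ are rational and can be computed. Moreover*

$$V=g_4+g_6-\eta|U_3|^2+g_8+\kappa_\eta+O(|w|^{10}),$$

*where $\kappa_\eta$ is an invariant form of degree $8$ which depends only on $\eta$.*

*At $\eta=0$ the quartic parts of $F$, $m_k$, $t_k$ are $F^\circ$, $m_k^\circ$, $t_k^\circ/g_8(e_k)$, and $\kappa_0(w)=\|F^\circ(w)\|^2$.*

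*Proof.* There are as many equations as unknowns, and the given point solves them for $w=0$. Linearizing (3), the first half of (7), and (8) there gives

$$L_F+L_F^T=0,\qquad\langle F,\chi(e_k)\rangle=0,\qquad F+\eta L_Fx=Sx+\sum_km_k\chi(e_k).\tag{9}$$

The inner product of the last equation with $F$ is $\|F\|^2+\eta|L_F|^2=0$. So $F=0$. Then $S=0$ and $m_k=0$, because $X$ contains the grid. By (6), the linearized second half of (7) now gives $t_k=0$ and $u_k=e_k$. The Jacobian is therefore invertible.

The analytic implicit function theorem applies, uniformly on compact sets of parameters. The vector $w$ enters only through $\Psi_F(w)$, which is even and $O(|w|^4)$. The Taylor coefficients of the solution are found successively by solving rational linear systems.

The quartic parts of $F,S,m_k$ solve (9) with $\chi(w)+\eta U_3(w)(w\cdot x)$ added on the right of the last equation. This system is invariant and does not involve $g_8,g_{10},\dots$, which gives the form of $V$.

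At $\eta=0$ it is the system defining $F^\circ$ and $m_k^\circ$, and $\kappa_0=2\langle F^\circ,\chi\rangle-\|F^\circ\|^2=\|F^\circ\|^2$. Also at $\eta=0$,

$$\Gamma_F=\Gamma_0+2\big\langle F,\ \chi(u)+\tfrac2{15}\,t\,u(u\cdot x)^5+O(t^2)\big\rangle .$$

With (6), the equation $\partial_t\Gamma_F=0$ gives the quartic part of $t_k$. ∎

## 6 Loading the Equations

It remains to choose $g_8,\dots,g_{30}$ so that $V$ rewards the solutions of the diophantine system. We begin with

$$g_8=|p-z|^8-\kappa_\eta .$$

At $\eta=0$ we have $g_8(e_k)=1$. We restrict $\eta$ to an interval $[0,\eta_0]$ on which $g_8(e_k)\ge\frac12$, and on which parts 2 and 3 of Lemma 2 remain true for the quartic parts of $m_k$ and $t_k$.

Near $\mathbb R\mathbf 1$ we use coordinates

$$w=\varepsilon(\mathbf 1+\delta),\qquad\varepsilon=\bar z,$$

so that the $z$-part of $\delta$ has mean zero. The functions $m_k/\varepsilon^4$ and $t_k/\varepsilon^4$ are analytic in $(\varepsilon^2,\delta)$ and positive near the origin. So is $\nu_k=\varepsilon^4n_k$. Put

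$$h=\varepsilon^{28}P(n_1-n_d,\dots,n_{d-1}-n_d).$$

As $\deg P\le4$, this is $\varepsilon^{12}$ times an analytic function of $(\varepsilon^2,\delta)$. We would like $V$ to contain the term $h$. But $h$ itself depends on $g$, so we have to check that this requirement is not circular.

**Lemma 5** *Let $g$ and $g'$ begin with the above $g_4,g_6,g_8$ and agree in all degrees below an even number $r\ge10$. Then*

$$V-V'=g-g'+O(|w|^{r+2}),\qquad\nu_k-\nu'_k=O(\varepsilon^{r-6}),\qquad h-h'=O(\varepsilon^{r+6}).$$

*Proof.* For fixed $F$, the two versions of $\Psi_F$ differ by $O(|w|^r)$. Those of $\Gamma_F$ and $\psi_F$ differ by analytic multiples of $t^{r/2-2}$.

Insert the solution for $g$ into the system for $g'$. Since $t_k=O(|w|^4)$, and (7) involves only one derivative, the error is $O(|w|^r+|w|^{2r-12})=O(|w|^{r-2})$. The Jacobian is invertible, so the two solutions differ by $O(|w|^{r-2})$. This gives the claims on $\nu_k$ and $h$.

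For fixed $F=O(|w|^4)$, the two versions of $G_F$ differ by $g-g'+O(|w|^{r+2})$. The expression defining $V$ has derivative $O(|w|^4)$ with respect to $F$, so the change of $F$ contributes $O(|w|^{r+2})$. ∎

For the invariant polynomial $g'=g_4+g_6+g_8$, all $\nu'_k$ coincide at $\delta=0$, by the uniqueness in Lemma 4. Taking $r=10$ we conclude that always

$$\nu_k-\nu_d=O(|\delta|+\varepsilon^4).\tag{10}$$

**Lemma 6** *From $P$ and a rational $\eta\in[0,\eta_0]$ one can compute a rational $g$, lying in a fixed bounded set, such that for small $\varepsilon$ and $\delta$*

$$V=g_4+g_6-\eta|U_3|^2+|p-z|^8+|w|^{30}+h+O(\varepsilon^{32}+\varepsilon^{12}|\delta|^6).\tag{11}$$

*In particular, for some constant $c>0$,*

$$V\ge h+c\,\varepsilon^6|\delta|^6.\tag{12}$$

*Proof.* Let $h^\flat$ consist of those Taylor terms of $h$ which have degree at most $30$ in $\varepsilon$ and at most $5$ in $\delta$. Then $h-h^\flat=O(\varepsilon^{32}+\varepsilon^{12}|\delta|^6)$. Both $\varepsilon$ and $\varepsilon\delta$ are linear in $w$. So a term of $h^\flat$ of degree $r\ge12$ in $\varepsilon$ is a homogeneous polynomial of degree $r$ in $w$.

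For $r=10,12,\dots,30$ in turn, compute $V$ and $h^\flat$ from $g_4+\dots+g_{r-2}$. Let $g_r$ be the part of degree $r$ of $h^\flat+|w|^{30}-V$. By Lemma 5, adding $g_r$ changes $V$ in degrees up to $r$ by exactly $g_r$, and does not change $h^\flat$ in these degrees. This proves (11).

The coefficients of $g$ are continuous functions of $\eta\in[0,\eta_0]$ and of the coefficients of $P$, which lie in $[-1,1]$. Hence they are bounded.

Finally, for $\delta=(\delta',\delta'')$ we have $g_4\ge\varepsilon^4|\delta'-\delta''|^2$ and $g_6=\varepsilon^6|\delta''|^6$. By (5), the first three terms in (11) add up to at least $2c\,\varepsilon^6|\delta|^6$ for some $c>0$. Half of this, together with $|w|^{30}$, absorbs the error term. ∎

To a diophantine system we now assign the learning task and the threshold $\Theta$ of Section 4 for this $g$. The rational number $\eta>0$ is chosen small enough for the proof below, once and for all systems. The reduction is computable, because $X$, the weights $c_x$ and $\eta$ are finitely many rational constants.

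**Theorem 1** *There is a number $D$ such that, for every rational $\lambda>0$, there is a fixed list of inputs $x_1,\dots,x_N\in\mathbb Q^D$ with the following property. Given rational outputs $y_1,\dots,y_N$ and a rational $\Theta$, it is undecidable whether some tanh network with one hidden layer, of any width, has $J<\Theta$. The problem is complete among the recursively enumerable problems.*

*This holds for every rational $\mu\ge0$, and also without biases. It remains true if $\Theta$ is required to be the least cost of a linear network.*

*Proof.* By Lemma 3(1), $\Theta$ is the least cost of a linear network. We show that some network has $J<\Theta$ if and only if the $Q_i$ have a common integer zero.

**From a solution to a network.** Let $\xi$ be such a zero. In this direction the constants may depend on $\eta$ and $\xi$.

By Lemma 2(3), estimate (10) and the implicit function theorem, the equations

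$$\nu_k-\nu_d=\varepsilon^4\xi_k\qquad(k<d)$$

have a continuous solution $\delta(\varepsilon)\in W_0$ with $\delta=O(\varepsilon^4)$. Put $w_*=\varepsilon(\mathbf 1+\delta)$, so that $n_k-n_d=\xi_k$. As $\varepsilon\to0$, the number $n_d=\nu_d/\varepsilon^4$ tends continuously to infinity. So there are arbitrarily small $\varepsilon>0$ for which all $n_k$ are positive integers, and we use only these.

On $W$ the terms $g_4$, $U_3$ and $p-z$ vanish, and $g_6(w_*)=O(\varepsilon^{30})$. Hence (11) gives

$$V(w_*)=-\frac{\varepsilon^{28}}{4\Lambda^2}+O(\varepsilon^{30}).$$

Take the solution of Lemma 4 at $w_*$. By Lemma 2(2), the matrix

$$Z=I+S-w_*w_*^T-\sum_k\frac{m_k}{t_k}u_ku_k^T$$

is positive definite for small $\varepsilon$. Write $Z=\sum_{l=1}^D\zeta_l\zeta_l^T$. Our network has

- one unit with input weight $w_*$,
- $n_k$ units with input weight $\sqrt{t_k}\,u_k$, for each $k$,
- $q$ units with input weight $\zeta_l/\sqrt q$, for each $l$.

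All output weights are $a_j=A_F(w_j)$.

By construction $\sum w_jw_j^T=I+S$. The units of the third kind contribute $O(1/q)$ to $\sum\Psi_F(w_j)$ and to $\sum G_F(w_j)$. So (8) gives $f=x+F+O(1/q)$. The counters have price zero by (7), so (4) gives $E=V(w_*)+O(1/q)$. By Lemma 3(2),

$$\frac{J-\Theta}{\lambda\eta}=-\frac{\varepsilon^{28}}{4\Lambda^2}+O(\varepsilon^{30})+O(1/q).$$

This is negative if first $\varepsilon$ is small and then $q$ is large.

**From a network to a solution.** Suppose that some network has $J<\Theta$, and take the network provided by Lemma 3(3). Now all constants are again independent of $\eta$ and of the diophantine system.

For a small $\gamma>0$, the *register sector* consists of the vectors $\pm s(\mathbf 1+\delta)$, in the above coordinates, with $s>0$ and $|\delta|\le\gamma$. The $k$-th *counter sector* consists of the vectors $\pm\sqrt t\,u$ with $t>0$ and $|u-e_k|\le\gamma$. These sectors are disjoint. We choose first $\gamma$ and then $\eta$. Signs may be ignored, since $(a,w)\mapsto(-a,-w)$ changes nothing.

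Among the units in the register sector, choose one with the largest $s$. Call it the register, and write its weight as $w_*=\varepsilon(\mathbf 1+\delta)$. If there is none, put $w_*=0$ and $\varepsilon=0$. Let $F,m_k,t_k,u_k$ be the solution of Lemma 4 at $w_*$.

*Step 1: all other units have a nonnegative price.* We claim that, for some constant $c>0$, the weight $w$ of any other unit satisfies

$$G_F(w)\ge\begin{cases}c\,t^2\big(|t-t_k|^2+|u-u_k|^2\big)&\text{in the $k$-th counter sector,}\\ c\,\varepsilon^4|w|^4&\text{otherwise.}\end{cases}\tag{13}$$

By (6), $\Gamma_F$ is uniformly strongly convex on a fixed neighbourhood of $(0,e_k)$ for small $F$. With (7) this gives the first case.

For the second case, note that $F=\varepsilon^4\big(F^\circ(\mathbf 1)+O(\gamma)+o(1)\big)$. Thus (2), (5) and the choice of $g_8$ give

$$G_F(w)\ge\tfrac12g_4+g_6-\|F^\circ(w)\|^2-o(1)|w|^8+2\varepsilon^4H(w)-\big(O(\gamma)+o(1)\big)\varepsilon^4|w|^4 .$$

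In the register sector we have $s\le\varepsilon$, and the right side is at least

$$(2\varepsilon^4s^4-s^8)H(\mathbf 1)-\big(O(\gamma)+o(1)\big)\varepsilon^4s^4\ \ge\ \tfrac12H(\mathbf 1)\,\varepsilon^4s^4 .$$

Outside all sectors, $\frac14g_4+g_6\ge c_\gamma|w|^6$ with $c_\gamma>0$, and this absorbs the terms of order $|w|^8$. We are left with $\frac14g_4$ and the terms containing $\varepsilon^4$. By Lemma 2(1), $H(w)/|w|^4$ has a positive lower bound on a conic neighbourhood of $W$ which does not depend on $\gamma$. There the claim follows for small $\gamma$. Outside this neighbourhood and the counter sectors we have $g_4\ge c'_\gamma|w|^4$ with $c'_\gamma>0$, and this dominates because $\varepsilon=o(1)$. This proves (13), and we now fix $\gamma$.

*Step 2: the register proposes an approximate solution.* By (4), $E=\Delta+V(w_*)$, where

$$\Delta=\|f-x-F\|^2+\frac1\eta\sum_j|a_j-A_F(w_j)|^2+\sum_{j\ne*}G_F(w_j)$$

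is a sum of nonnegative terms. Since $E<0$ and $V(0)=0$, the register exists.

Put $\xi_k=n_k-n_d$; these are real numbers. By (12), $\Delta+h+c\,\varepsilon^6|\delta|^6<0$. It follows that

$$|Q_i(\xi)|<\tfrac12\ \text{ for all }i,\qquad\sqrt\Delta\le\varepsilon^{14}/\Lambda,\qquad|\delta|^6=O(\varepsilon^{22}).\tag{14}$$

In particular $\varepsilon^4|\xi|=o(1)$, by (10). Recall also that $m_k$ and $t_k$ lie between two positive constant multiples of $\varepsilon^4$.

*Step 3: the proposed numbers are almost integers.* Let $I_k$ be the set of units in the $k$-th counter sector. Write their weights as $\sqrt{t_{(j)}}\,u_{(j)}$, and put $M_k=\sum_{j\in I_k}t_{(j)}^2=O(1)$. By (8), and modulo linear maps,

$$f-x-F\equiv\sum_j\big(a_j-A_F(w_j)\big)\tau(w_j\cdot x)+\sum_{j\ne*}\Psi_F(w_j)-\sum_km_k\psi_F(t_k,u_k).$$

The left side is $O(\sqrt\Delta)$. So is the first sum on the right, by Cauchy–Schwarz and $\sum|w_j|^2=O(1)$.

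In the second sum, the units outside the counter sectors contribute $O(\Delta/\varepsilon^4)=O(\sqrt\Delta)$, by (13) and (14). For the others, (13) and Cauchy–Schwarz give

$$\sum_{j\in I_k}t_{(j)}^2\big(|t_{(j)}-t_k|+|u_{(j)}-u_k|\big)=O\big(\sqrt{M_k\Delta}\big).\tag{15}$$

So $I_k$ contributes $M_k\psi_F(t_k,u_k)+O(\sqrt\Delta)$. We have $\psi_F(t_k,u_k)=\chi(e_k)+o(1)$, and the $\chi(e_k)$ are linearly independent modulo linear maps. Hence

$$M_k=m_k+O(\sqrt\Delta)=O(\varepsilon^4).$$

Let $N_k$ be the number of units in $I_k$ with $t_{(j)}\ge t_k/2$. By (13), the other units contribute $O(\Delta/t_k^2)=O(\sqrt\Delta)$ to $M_k$. Each counted unit satisfies

$$|t_{(j)}^2-t_k^2|\le6\,t_{(j)}^2\,|t_{(j)}-t_k|/t_k .$$

With (15) we get $N_kt_k^2=m_k+O(\varepsilon^{-2}\sqrt\Delta)$. Dividing by $t_k^2$,

$$|N_k-n_k|=O(\varepsilon^{-10}\sqrt\Delta)=O(\varepsilon^4/\Lambda).$$

*Step 4: rounding.* Put $\xi'_k=N_k-N_d\in\mathbb Z$. Between $\xi$ and $\xi'$ the gradient of $Q_i$ is $O(\Lambda(1+|\xi|))$. Therefore

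$$|Q_i(\xi')-Q_i(\xi)|=O\big(\varepsilon^4(1+|\xi|)\big)=o(1).$$

For small $\eta$, (14) now shows that the integer $Q_i(\xi')$ has absolute value less than $1$. So $\xi'$ is a common zero of all $Q_i$. ∎

The solution $\xi'$ was read off by counting hidden units, so its entries are bounded by the width. A computable bound on the width would therefore reduce Decision Problem 2 to a finite search. Thus we have also shown

**Corollary 1** *On the inputs of Theorem 1, consider the tasks for which some tanh network has lower cost than every linear network. No computable function of the task bounds the least width of such a tanh network.*

## 7 Logistic Units and Approximate Training

One might object that our construction relies on tanh being odd. The other standard sigmoid, however, differs from it only by scaling and a constant.

**Theorem 2** *Decision Problem 1 is also undecidable for the activation $1/(1+e^{-s})$. This holds with the same $D$, for every rational $\lambda>0$, on a fixed list of inputs, and under each of the above conventions for the biases.*

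*Proof.* The logistic unit $(2a,2w,2b)$ computes $a+a\tanh(w\cdot x+b)$. Use the tasks of Theorem 1 for the decay rate $4\lambda$. A logistic network with $J<\Theta$ then gives a tanh network with $J<\Theta$ for $\mu=0$, and hence a solution of the diophantine system.

Conversely, a solution gives a tanh network without biases and with $J<\Theta$. Its logistic version has the additional constant output $v=\sum a_j$. We cancel it by $q$ units $(-2v/q,0,0)$, whose total cost is $O(1/q)$. ∎

A second objection is that we compare the cost with $\Theta$ exactly. This cannot be avoided, as we show for undecayed biases.

**Proposition 1** *For tanh networks and $\mu=0$, the infimum of $J$ over all widths can be computed to any given accuracy.*

*Proof.* Comparison with the zero network lets us assume $\sum(|a_j|^2+|w_j|^2)\le C$ for a computable $C$. Given $s>0$, at most $C/s^2$ units have $|w_j|>s$. On the training inputs, the other units together compute a constant plus $Yx$, up to an error $O(s)$, where $Y=\sum\tanh'(b_j)a_jw_j^T$. The constant can be moved into $\beta$.

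Twice the sum of the singular values of $Y$ is at most the sum of the squared weights of these units. By the singular value decomposition, $D$ linear units realize $Y$ with no greater decay. Replace each of them by $q$ tanh units with both weights divided by $\sqrt q$. This causes an error $O(1/q)$.

All constants here are computable, so a computable width suffices for the given accuracy. At that width, eliminate $\beta$ by least squares. Then $J$ extends to a computable continuous function of $(a_j,w_j,\tanh b_j)$ on a compact box, and its minimum can be approximated on a grid. ∎

## 8 Conclusions

Our results do not say that wide networks cannot be trained well. By Proposition 1 the optimal cost can be approximated, at least for undecayed biases. What no algorithm can do in general is to decide whether a given cost can be beaten, or to say how wide a network must be to beat it. In the terminology of [7], the problem is intractable in the strongest sense.

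The border to solvable problems is close on two sides. If the width is prescribed, the question is a sentence about the real exponential field, and so it is decidable under Schanuel's conjecture [15]. If the sigmoid is replaced by the ReLU, copies of a unit can be merged at no cost, and the optimum is attained at a known width [11].

Our construction needs many outputs, because each counter uses its own direction in the output space. We do not know whether the problem is decidable for a single output.

Finally, the unsolvability of loading was related in [16] to the computational power of neural networks. The networks considered here perform one weighted sum of sigmoids and have no memory. The integers enter only through the freedom to add hidden units, which is the same freedom on which the universal approximation theorems rest.

## References

[1] Jose Acevedo, Grigoriy Blekherman, Sebastian Debus, and Cordian Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512, 2023.

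[2] Francis Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19):1–53, 2017.

[3] Daniel Bertschinger, Christoph Hertrich, Paul Jungeblut, Tillmann Miltzow, and Simon Weber. Training fully connected neural networks is ∃ℝ-complete. In *Advances in Neural Information Processing Systems 36*, 2023.

[4] Avrim L. Blum and Ronald L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127, 1992.

[5] Martin Davis. Hilbert's tenth problem is unsolvable. *American Mathematical Monthly*, 80:233–269, 1973.

[6] Sebastian Debus and Robin Schabert. Hilbert's 17th problem for symmetric functions: undecidability and a counterexample. arXiv:2611.16690, 2026.

[7] Michael R. Garey and David S. Johnson. *Computers and Intractability.* W. H. Freeman, New York, 1979.

[8] Teemu Hankala, Miika Hannula, Juha Kontinen, and Jonni Virtema. Complexity of neural network training and ETR: Extensions with effectively continuous functions. arXiv:2305.11833, 2023.

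[9] Hamed Hatami and Serguei Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, 24:547–565, 2011.

[10] Kurt Hornik, Maxwell Stinchcombe, and Halbert White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 2:359–366, 1989.

[11] Arthur Jacot, Eugene Golikov, Clément Hongler, and Franck Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. In *Advances in Neural Information Processing Systems 35*, 2022.

[12] J. Stephen Judd. *Neural Network Design and the Complexity of Learning.* MIT Press, Cambridge, Massachusetts, 1990.

[13] Anders Krogh and John A. Hertz. A simple weight decay can improve generalization. In *Advances in Neural Information Processing Systems 4*, pages 950–957, 1992.

[14] Angus Macintyre and Eduardo D. Sontag. Finiteness results for sigmoidal "neural" networks. In *Symposium on Theory of Computing (STOC '93)*, pages 325–334, 1993.

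[15] Angus Macintyre and Alex J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, pages 441–467. A K Peters, 1996.

[16] Herbert Wiklicky. The neural network loading problem is undecidable. In *Computational Learning Theory (EuroCOLT '93)*. Oxford University Press, 1994.
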